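\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\sX}{\mathcal X}
\newcommand{\sH}{\mathcal H}
\newcommand{\sW}{\mathcal W}
\newcommand{\sG}{\mathcal G}
\newcommand{\sE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\what}{\widehat\omega}
\newcommand{\eKL}{\varepsilon_{\rm KL}}
\newcommand{\rfit}{\mathfrak r_{n,\rm fit}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Finite-Sample Guarantee\\
for Fitted Occupancy-Ratio Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discounted occupancy ratio turns averages over offline data into averages
under a target policy. Fitted occupancy-ratio evaluation (\textsc{FORE})
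estimates this ratio by repeated Kullback--Leibler (KL) fitting, and van der
Laan and Kallus proved that it attains a fast rate without Bellman
completeness. We give a short proof of their theorem. Fenchel's inequality
bounds the KL error of an iterate by $\gamma$ times the preceding error, an
approximation term, and one moment of the adjoint Bellman residual.
First-order optimality reduces that moment to sampling error, and the balance
equation for the true ratio bounds its variance. The only outside result used
is Talagrand's inequality, at a single radius. The argument also strengthens
the theorem: it removes the subexponential coverage condition, the lower-tail
margin condition, and the factor $\log^2(en)$.
\end{abstract}

\section{Introduction}

Offline data are seldom distributed like the states and actions that a target
policy would visit. The discounted occupancy ratio accounts for the difference,
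and it solves a fixed-point equation whose moments can be estimated from
one-step transitions. \citet{fore} introduced \textsc{FORE}, which iterates this
equation and fits each iterate within a convex class of log-ratios. Their main
finite-sample result, Theorem~4.2 of that paper, bounds the KL error by a
geometrically decaying term, the error of the best approximation to the true
ratio, and a squared critical radius. The class need not be closed under any
Bellman operator.

Their proof compares each empirical update with the corresponding population KL
projection. This calls for an excess-risk bound that is uniform over inputs,
which they obtain by curvature and peeling. Subexponential tails are assumed in
order to transfer second moments between sampling laws. Since KL has no triangle
inequality, they then truncate the true ratio from below and use a margin
condition to carry the excess risk through the recursion. Empirical
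normalization is treated separately. These steps occupy Lemmas~C.2--C.11 of
their paper and rest on its population theory.

We bypass the population projection and the excess risk. Let $b$ be the new
iterate and let $v$ be any ratio in the class. We test the adjoint Bellman
residual against the single function $\log(b/v)$. This function is bounded
however small the true ratio is, so no truncation is needed. Up to an additive
constant it is a difference of two log-ratios in the class, so the optimality
condition for $b$ applies to it. The residual is linear in the test function, so
a rescaling takes the place of peeling.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove two deterministic inequalities, one for the KL error after a step
and one for the second moments of the test function
(Lemmas~\ref{lem:step} and~\ref{lem:moments}). Each uses a scalar inequality and
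one application of the balance equation. The first gives the population theorem
of \citet{fore} at once.
\item We deduce their finite-sample theorem, with fewer hypotheses and no
logarithmic loss (Theorem~\ref{thm:main}). No lemma of theirs is used.
\end{enumerate}

\subsection{Related Work}

\paragraph{Analyses of \textsc{FORE}.}
The algorithm, the critical radius, and the form of the error bound are due to
\citet{fore}. We also keep two of their devices. The approximation term is
bounded through the ratio of two class members, as in their Lemma~B.3. A
normalizing constant is written as an integral over the multiplier class, as in
their Lemma~C.5. In later work, \citet{calibration} read the first-order
condition of the \textsc{FORE} objective as an empirical balance identity. They
use it to bound calibration error over an isotonic class, again under
subexponential coverage.

\paragraph{Log-ratio critics.}
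The closest precedent for Lemma~\ref{lem:step} is due to \citet{tournaments}.
They show, by the three-point identity and KL contraction, that the adjoint
Bellman residual of a candidate controls its KL error when tested against its
log-ratio to the truth. They then use pairwise log-ratios and a Hellinger penalty
to select among finitely many candidates on held-out data. The choice of test
function is therefore not new. Lemma~\ref{lem:step} allows distinct input and
output ratios together with a misspecified comparator, as a fitted iteration
requires. Combining convex duality with the balance equation is also the basis of
DualDICE and ValueDICE \citep{dualdice,valuedice}.

\paragraph{Projected equations and localization.}
\citet{bertsekas} treats projected Bellman equations as variational
inequalities. The use of a balance equation to bound successor second moments
is familiar from temporal-difference learning \citep{tvr}, and \citet{fore} use
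its discounted form to analyze weighted $Q$-evaluation. Here it bounds the
variance in the ratio estimation itself. The rescaling argument in
Appendix~\ref{app:tools} is standard for star-shaped classes
\citep{bbm,wainwright}.

\section{Setup and Occupancy Balance}

\subsection{MDP and target occupancy}

Let $\sX$ be the state--action space, $\nu$ the offline distribution, and
$\gamma\in[0,1)$ the discount factor. The target policy determines an initial
distribution $d_0$ and a Markov kernel $P_\pi$ on $\sX$. Under $E_\nu$ we have
$X\sim\nu$ and $X^+\mid X\sim P_\pi(\cdot\mid X)$. The law of $X^+$ is
$\nu_\pi^+=\nu P_\pi$.

\begin{enumerate}[label=\textbf{(H\arabic*)},ref=H\arabic*,series=hyp]
\item\label{h:cover} \textit{Coverage.} $d_0\ll\nu$ and $\nu_\pi^+\ll\nu$.
\end{enumerate}
Under this condition $P_\pi$ preserves absolute continuity with respect to
$\nu$, so the occupancy measure
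$d_{\pi,\gamma}=(1-\gamma)\sum_{t\ge0}\gamma^t d_0P_\pi^t$ has a $\nu$-density
$\omega_{\pi,\gamma}$, which we abbreviate to $w$. From
$d_{\pi,\gamma}=(1-\gamma)d_0+\gamma d_{\pi,\gamma}P_\pi$ we get the
\emph{balance equation}: for bounded measurable $f$,
\begin{equation}\label{eq:balance}
 (1-\gamma)E_{d_0}f+\gamma E_\nu\{w(X)f(X^+)\}=E_\nu(wf).
\end{equation}
The error of a positive function $a$, normalized or not, is the generalized KL
divergence
\[
 D(a):=D_\nu^{\rm gen}(a\|w)=E_\nu\,\kappa(a,w),
 \qquad
 \kappa(s,t):=s\log(s/t)-s+t\ge0 .
\]
It is the ordinary KL divergence when $E_\nu a=1$.

\subsection{The \textsc{FORE} recursion}

Given a class $\sH$ of measurable log-ratios, define
\[
 \omega_h=\frac{e^h}{E_\nu e^h},
 \qquad
 \sW=\{\omega_h:h\in\sH\},
 \qquad
 \eKL=\inf_{v\in\sW}D(v).
\]
The data are $n$ i.i.d.\ copies of $(X,X^+)$, with empirical average $E_n$, and
$n$ i.i.d.\ draws from $d_0$, with empirical average $E_{n,0}$. \textsc{FORE}
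starts at $\what^{(0)}\equiv1$ and sets
\begin{equation}\label{eq:fore}
\begin{aligned}
 \widehat h_{k+1}&\in\argmin_{h\in\sH}
 \Big[\log E_ne^{h(X)}-(1-\gamma)E_{n,0}h
 -\gamma E_n\{\what^{(k)}(X)h(X^+)\}\Big],\\
 \what^{(k+1)}&=e^{\widehat h_{k+1}}\big/E_ne^{\widehat h_{k+1}(X)} .
\end{aligned}
\end{equation}
This is Algorithm~1 of \citet{fore}, whose denominator $E_n\what^{(k)}(X)$ always
equals one. As there, the minimizations are exact. We adopt the usual convention
that suprema of empirical processes can be taken over countable subclasses.

\section{Two Consequences of Occupancy Balance}
\label{sec:det}

Fix $M\ge1$. In this section $a,b,v$ are arbitrary measurable functions from
$\sX$ to $[1/M,M]$. Such a function has finite error $D$ exactly when
$\log w\in L^1(\nu)$. We assume this in all proofs, since otherwise the
right-hand side of every error bound below is infinite. In particular, $w>0$
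$\nu$-a.e.

For $s,t>0$ and $z\in\mathbb R$ we have the Fenchel and Hellinger inequalities
\begin{align}
 sz&\le\kappa(s,t)+t(e^z-1),\label{eq:fenchel}\\
 (\sqrt s-\sqrt t)^2&\le\kappa(s,t).\label{eq:hellinger}
\end{align}
Indeed, the right side minus the left side equals $\kappa(s,te^z)$ in the first
and $2\kappa(s,\sqrt{st})$ in the second.

\subsection{A one-step KL inequality}

The adjoint Bellman residual of a step from $a$ to $b$, tested against a bounded
function $f$, is
\[
 \sE_{a,b}(f):=E_\nu(bf)-(1-\gamma)E_{d_0}f-\gamma E_\nu\{a(X)f(X^+)\}.
\]

\begin{lemma}[One-step inequality]\label{lem:step}
Under Condition~\ref{h:cover},
\[
 D(b)\le\gamma D(a)+M^2D(v)+\sE_{a,b}\big(\log(b/v)\big).
\]
\end{lemma}

\begin{proof}
Put $\phi=\log(b/v)$ and $f=e^\phi-1=b/v-1$. Then $\phi\le f$, and
\eqref{eq:fenchel} gives
$a(X)\phi(X^+)\le\kappa(a(X),w(X))+w(X)f(X^+)$. By \eqref{eq:balance},
\[
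 (1-\gamma)E_{d_0}\phi+\gamma E_\nu\{a(X)\phi(X^+)\}
 \le\gamma D(a)+E_\nu(wf).
\]
Equivalently, $E_\nu(b\phi-wf)\le\gamma D(a)+\sE_{a,b}(\phi)$. Now integrate the
pointwise identity
\[
 \kappa(b,w)=b\phi-wf+\frac bv\,\kappa(v,w)
\]
and use $b/v\le M^2$.
\end{proof}

\subsection{Second moments of the test function}

Estimating $\sE_{a,b}$ involves the three laws $\nu$, $d_0$, and $\nu_\pi^+$. The
next lemma controls the test function under all three.

\begin{lemma}[Second moments]\label{lem:moments}
Assume Condition~\ref{h:cover}. Suppose $\log(b/v)=c+g$, where $c$ is constant,
$E_\nu g=0$, and $|g|\le M$. With $\Gamma=D(b)+D(v)$,
\[
 c^2+E_\nu g^2\le8M\Gamma,
 \qquad
 (1-\gamma)E_{d_0}g^2+\gamma E_\nu\{g(X^+)^2\}\le38M^3\Gamma .
\]
\end{lemma}

\begin{proof}
The logarithm is $\sqrt M$-Lipschitz on $[M^{-1/2},\infty)$, so
\eqref{eq:hellinger} gives
\[
 (c+g)^2\le4M(\sqrt b-\sqrt v)^2\le8M\{\kappa(b,w)+\kappa(v,w)\}.
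\]
Integration proves the first bound. Inequality~\eqref{eq:hellinger} also gives
\[
 1\le Mv\le2M\{w+\kappa(v,w)\},
 \qquad
 w\le2M+2\kappa(v,w).
\]
Evaluate the first of these at $X$ and multiply it by $g(X^+)^2$. Then apply
\eqref{eq:balance} to $g^2$, and finally use the second:
\begin{align*}
 (1-\gamma)E_{d_0}g^2+\gamma E_\nu\{g(X^+)^2\}
 &\le2M\,E_\nu(wg^2)+2M^3D(v)\\
 &\le4M^2E_\nu g^2+6M^3D(v)\le38M^3\Gamma.\qedhere
\end{align*}
\end{proof}

\section{Ratio-approximation Guarantees}
\label{sec:main}

We impose two conditions on the class.
\begin{enumerate}[label=\textbf{(H\arabic*)},ref=H\arabic*,resume=hyp]
\item\label{h:convex} \textit{Convexity.} $\sH$ is a convex set of functions.
\item\label{h:bounded} \textit{Boundedness.} For some $R<\infty$ and some set
$\sX_R$ of $\nu$-measure one, every $h\in\sH$ satisfies $|h-E_\nu h|\le R$ on
$\sX_R$.
\end{enumerate}
Replace each $h$ by $(h-E_\nu h)\mathbf 1_{\sX_R}$. This linear map preserves
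convexity. It changes the ratios and iterates only on null sets, because additive
constants cancel in \eqref{eq:fore} and, by Condition~\ref{h:cover}, all sample
points lie in $\sX_R$ almost surely. From now on, therefore,
\[
 E_\nu h=0\quad\text{and}\quad|h|\le R\quad\text{for all }h\in\sH,
 \qquad M:=e^{2R}.
\]
All members of $\sW$ and all fitted iterates then take values in $[1/M,M]$.

\subsection{Population recursion}

For $a\in\sW$, let $\mathsf Ta=\omega_{h^\star}$, where $h^\star$ minimizes over
$\sH$ the loss
\[
 L_a(h)=\log E_\nu e^h-(1-\gamma)E_{d_0}h-\gamma E_\nu\{a(X)h(X^+)\}.
\]
This loss is the mean of $-\log\omega_h$ under
$(1-\gamma)d_0+\gamma(a\nu)P_\pi$, so $\mathsf T$ is the KL-projected operator of
\citet{fore}. By bounded convergence, $L_a$ is $L^2(\nu)$-continuous on $\sH$. A
minimizer thus exists when $\sH$ is compact, as they assume. The following is
their Theorem~4.1. We do not need it later, but it shows the argument without
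sampling error.

\begin{theorem}[Population recursion]\label{thm:pop}
Assume Conditions~\ref{h:cover}--\ref{h:bounded} and that the minimizers defining
$\mathsf T$ exist. For every $a\in\sW$ and $K\ge1$,
\[
 D(\mathsf T^Ka)\le\gamma^KD(a)+e^{4R}\,\frac{1-\gamma^K}{1-\gamma}\,\eKL .
\]
\end{theorem}

\begin{proof}
Let $b=\mathsf Ta=\omega_{h^\star}$ and $v=\omega_h\in\sW$. The derivative of
$L_a$ at $h^\star$ toward $h$ is $\sE_{a,b}(h-h^\star)$, and it is nonnegative.
Since $\sE_{a,b}(1)=0$, we get $\sE_{a,b}(\log(b/v))\le0$.
Lemma~\ref{lem:step} gives $D(\mathsf Ta)\le\gamma D(a)+e^{4R}D(v)$. Take the
infimum over $v$ and iterate.
\end{proof}

\subsection{Finite-sample error bound}

We use the complexity measure of \citet{fore} unchanged. For a class $\sG$ and a
law $P$, let
\[
 \mathcal R_n(\sG,r;P)=\mathbb E\sup_{f\in\sG:\ \|f\|_{L^2(P)}\le r}
 \Big|\frac1n\sum_{i=1}^n\sigma_if(Z_i)\Big|,
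\]
with independent $Z_i\sim P$ and independent Rademacher signs $\sigma_i$. Set
\[
 \sH_\Delta=\sH-\sH,
 \qquad
 \sG_\times=\{(x,x^+)\mapsto\omega(x)g(x^+):\omega\in\sW,\ g\in\sH_\Delta\}.
\]
Let $Q_{\nu,\Delta}$ and $Q_{\nu,\pi}$ be the laws of $(X,X)$ and $(X,X^+)$. Let
$\mathfrak C_n(r)$ be the largest value of $\mathcal R_n(\sG,r;P)$ over the pair
$(\sH_\Delta,\nu)$ and the three pairs
\begin{equation}\label{eq:pairs}
 (\sH_\Delta,d_0),\qquad(\sG_\times,Q_{\nu,\Delta}),\qquad(\sG_\times,Q_{\nu,\pi}).
\end{equation}
The critical radius is
$\rfit=n^{-1/2}\vee\inf\{r>0:\mathfrak C_n(r)\le r^2\}$.

\begin{theorem}[Fitted \textsc{FORE}]\label{thm:main}
Let $\gamma\in[0,1)$ and $\delta\in(0,1)$. Assume
Conditions~\ref{h:cover}--\ref{h:bounded} and $0\in\sH$. With probability at
least $1-\delta$, the iterates \eqref{eq:fore} satisfy, simultaneously for all
$K\ge0$,
\begin{equation}\label{eq:main}
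\begin{aligned}
 D_\nu^{\rm gen}(\what^{(K)}\|\omega_{\pi,\gamma})
 \le{}&\Big(\frac{1+\gamma}2\Big)^K
 D_\nu^{\rm gen}(\what^{(0)}\|\omega_{\pi,\gamma})
 +\frac{C_R}{1-\gamma}\,\eKL\\
 &+\frac{C_R}{(1-\gamma)^2}\Big\{\rfit^2+\frac{\log(1/\delta)}n\Big\},
\end{aligned}
\end{equation}
where $C_R=C_0e^{2pR}$ for universal constants $C_0,p\ge1$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, follows that of Theorem~\ref{thm:pop}.
The residual $\sE_{a,b}(\log(b/v))$ is now at most a sampling error, which
Lemma~\ref{lem:moments} lets us absorb into $D(b)$ and $D(v)$.

\paragraph{Comparison with the original bound.}
Conditions~\ref{h:cover} and~\ref{h:bounded} are Conditions A1 and A4 of
\citet{fore}, and Condition~\ref{h:convex} is part of their A2. Their
Theorem~4.2 also assumes compactness (A2), positivity and finite entropy (A3),
subexponential coverage with constants $K_0,K_+$ (A5), and a lower-tail margin
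with constants $A,\alpha$ (A6). Its conclusion is \eqref{eq:main} with an extra
factor $\log^2(en)$ in the last term, and with a constant of the form
$C_0(A,\alpha)(1+K_0+K_+)^q(1+e^{2R})^p$ in all three terms. Since
$\log(en)\ge1$, Theorem~\ref{thm:main} implies their theorem, including its
dependence on the horizon and on the constants.

\section{Application to Policy Evaluation}

The improvement carries over to the functional bound in Corollary~5.1 of
\citet{fore}.

\begin{corollary}[Bounded rewards]
On the event of Theorem~\ref{thm:main}, let $B_K$ denote the right side of
\eqref{eq:main}. Every measurable reward $r$ with $|r|\le1$ satisfies
\[
 \big|E_\nu(\what^{(K)}r)-E_{d_{\pi,\gamma}}r\big|\le\{2(1+e^{2R})B_K\}^{1/2}.
\]
\end{corollary}

\begin{proof}
With $b=\what^{(K)}$, Cauchy--Schwarz and \eqref{eq:hellinger} give
\[
 (E_\nu|b-w|)^2\le E_\nu(\sqrt b+\sqrt w)^2\;E_\nu(\sqrt b-\sqrt w)^2
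 \le2(M+1)D(b).\qedhere
\]
\end{proof}

\section{Conclusion}

The finite-sample guarantee for \textsc{FORE} comes from using the balance
equation twice. Applied to $b/v-1$, it gives the contraction. Applied to the
square of the centered log-ratio, it gives the variance bound behind the fast
rate. Neither use requires a tail condition on the true ratio.

\medskip
\noindent\textbf{Limitations.}
Like the original theorem, ours concerns i.i.d.\ data and exact minimization over
a bounded convex class, and its constant is exponential in $R$. We do not treat
the coverage-stopped extension of \citet{fore}.

\appendix

\bigskip
\noindent Appendix~\ref{app:tools} constructs the high-probability event.
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} by a deterministic argument
on that event.

\section{The concentration tool}
\label{app:tools}

Write $P_n$ for the empirical law of $n$ i.i.d.\ draws from $P$. We use the
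following form of Talagrand's inequality, which is Theorem~2.1 of \citet{bbm}
with $\alpha=1$.

\begin{lemma}[Talagrand's inequality]\label{lem:talagrand}
Suppose $|f|\le B$ and $Pf^2\le r^2$ for all $f\in\mathcal F$. For every $u>0$,
with probability at least $1-e^{-u}$,
\[
 \sup_{f\in\mathcal F}(P-P_n)f
 \le4\,\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(Z_i)
 +r\sqrt{\frac{2u}n}+\frac{8Bu}{3n}.
\]
\end{lemma}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Assume the conditions of Theorem~\ref{thm:main}, and put
$\eta=\rfit+\sqrt{\log(3/\delta)/n}$. With probability at least $1-\delta$, for
each pair $(\sG,P)$ in \eqref{eq:pairs} and every $f\in\sG$,
\begin{equation}\label{eq:dev}
 |(P_n-P)f|\le9M^2\eta\,\big(\eta+\|f\|_{L^2(P)}\big).
\end{equation}
\end{lemma}

\begin{proof}
The class $\sH_\Delta$ is convex, symmetric, and bounded by $2R\le M$. Each
$\sG$ is therefore bounded by $M^2$ and closed under multiplication by scalars in
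$[-1,1]$. Since $\eta>\rfit$, some $r\in(0,\eta)$ has $\mathfrak C_n(r)\le r^2$.
Scaling by $r/\eta$ gives
$\mathcal R_n(\sG,\eta;P)\le(\eta/r)\mathcal R_n(\sG,r;P)\le\eta^2$.

Apply Lemma~\ref{lem:talagrand} with $u=\log(3/\delta)\le n\eta^2$ to the
symmetric class $\{f\in\sG:\|f\|_{L^2(P)}\le\eta\}$. With probability at least
$1-\delta/3$, all its members satisfy
$|(P_n-P)f|\le(4+\sqrt2+\frac83M^2)\eta^2\le9M^2\eta^2$. For arbitrary $f\in\sG$,
apply this to $\eta f/(\eta+\|f\|_{L^2(P)})$. A union bound over the three pairs
finishes the proof.
\end{proof}

\section{Proof of the fitted bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $x\lesssim y$ if $x$ is at most $y$ times a universal constant times a
universal power of $M$. Work on the event of Lemma~\ref{lem:dev}. Because
\eqref{eq:dev} is uniform, it applies to data-dependent functions.

Fix $k\ge0$ and $v=\omega_h\in\sW$, and set
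\[
 a=\what^{(k)},\qquad b=\what^{(k+1)},\qquad
 g=\widehat h_{k+1}-h\in\sH_\Delta,\qquad\Gamma=D(b)+D(v).
\]
Then $E_\nu g=0$, $|g|\le M$, and $\log(b/v)=c+g$ for a constant $c$, so
Lemma~\ref{lem:moments} applies. We bound the two parts of
$\sE_{a,b}(\log(b/v))=\sE_{a,b}(g)+\sE_{a,b}(c)$.

\medskip
\noindent\emph{The centered part.}
The objective in \eqref{eq:fore} has nonnegative derivative at
$\widehat h_{k+1}$ in the feasible direction $-g$. That is,
\[
 E_n\{b(X)g(X)\}-(1-\gamma)E_{n,0}g-\gamma E_n\{a(X)g(X^+)\}\le0 .
\]
The left side is the sample version of $\sE_{a,b}(g)$, so $\sE_{a,b}(g)$ is at
most the sum of the absolute sampling errors of these three terms. Each of $a$
and $b$ has the form $\omega/E_n\omega(X)$ with $\omega\in\sW$ and
$E_n\omega(X)\ge1/M$; for $k=0$ this uses $0\in\sH$. Up to scalar factors of at
most $M$, the three integrands therefore lie in the classes in \eqref{eq:pairs}.
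By \eqref{eq:dev} and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:centered}
 \sE_{a,b}(g)
 \lesssim\eta\Big\{\eta+\|g\|_{L^2(\nu)}+(1-\gamma)\|g\|_{L^2(d_0)}
 +\gamma\|g\|_{L^2(\nu_\pi^+)}\Big\}
 \lesssim\eta\big(\eta+\sqrt\Gamma\big).
\end{equation}

\medskip
\noindent\emph{The constant part.}
Let $f\in\sH$. Since $0\in\sH$, we have $f\in\sH_\Delta$ and $tf\in\sH$ for
$t\in[0,1]$. Moreover,
\[
 e^f=1+\int_0^1(E_\nu e^{tf})\,\omega_{tf}\,f\,\dd t .
\]
Applying \eqref{eq:dev} for $(\sG_\times,Q_{\nu,\Delta})$ under the integral
gives $|E_\nu e^f-E_ne^{f(X)}|\lesssim\eta(1+\eta)$. Every iterate has the form
$e^f/E_ne^{f(X)}$, with denominator at least $e^{-R}$. Hence
$|E_\nu a-1|+|E_\nu b-1|\lesssim\eta(1+\eta)$. We have $|c|\lesssim\sqrt\Gamma$
by Lemma~\ref{lem:moments}, and also $|c|=|E_\nu\log(b/v)|\le2\log M$. Therefore
\begin{equation}\label{eq:constant}
 \sE_{a,b}(c)=c\,\{(E_\nu b-1)-\gamma(E_\nu a-1)\}
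 \lesssim\eta\big(\eta+\sqrt\Gamma\big).
\end{equation}

\medskip
\noindent\emph{The recursion.}
Put $D_k=D(\what^{(k)})<\infty$ and $\rho=(1+\gamma)/2$. Insert
\eqref{eq:centered} and \eqref{eq:constant} into Lemma~\ref{lem:step}, and let
$D(v)$ decrease to $\eKL$. For some constant $C\lesssim1$,
\begin{align*}
 D_{k+1}
 &\le\gamma D_k+M^2\eKL+C\eta^2+C\eta\sqrt{D_{k+1}+\eKL}\\
 &\le\gamma D_k+M^2\eKL+C\eta^2+\frac{1-\gamma}2\,(D_{k+1}+\eKL)
 +\frac{C^2\eta^2}{2(1-\gamma)} .
\end{align*}
Collect the terms in $D_{k+1}$ and divide by $\rho$. Since $\rho\ge1/2$ and
$\gamma\le\rho^2$,
\[
 D_{k+1}\le\rho D_k+(2M^2+1)\eKL+\frac{(2C+C^2)\eta^2}{1-\gamma}.
\]
Iterate, using $\sum_{j\ge0}\rho^j=2/(1-\gamma)$. Finally, $\rfit^2\ge1/n$ gives
$\eta^2\le5\{\rfit^2+\log(1/\delta)/n\}$, and \eqref{eq:main} follows for every
$K$.
\end{proof}

\end{document}
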